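# Gradient Descent for Diagonal Recurrent Neural Networks Beyond the Cutoff: A Sharp Quasi-Polynomial Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for training diagonal recurrent neural networks become exponential in the sequence length $T$ once the recurrent gain $\alpha$ passes a cutoff. We show that the relevant scale is quasi-polynomial. For tanh units with Gaussian input weights and every $\alpha>1$, the expected norm of the input-weight gradient on the worst input sequence is $T^{\Theta(\log T)}$. As a consequence, stochastic gradient descent, without projection or clipping, learns a random diagonal teacher network with width and iteration count $T^{O(d\log T)}$, under every bounded input distribution in dimension $d$. At accuracy $1/T$, we prove a matching lower bound $T^{\Omega(d\log T)}$ for fixed-feature methods and correlational statistical query algorithms. The upper bound combines monotonicity with analytic continuation of orbits. The lower bound exhibits inputs on which one tanh neuron computes a Chebyshev polynomial of degree $T^{\Omega(\log T)}$ in its own input weights.

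## 1. Introduction

Long-term dependencies are commonly held to make recurrent neural networks (RNNs) exponentially hard to train [3]. Cayci and Eryilmaz [6] quantified this for RNNs with a diagonal recurrent matrix. Their bounds on width and iteration count are polynomial in $T$ when every neuron is a contraction. They are exponential when $\alpha\sup|\sigma'|>1$, where $\sigma$ is the activation. The same dependence underlies a recent comparison with Transformers [2]. For tanh, $\alpha>1$ is exactly the range in which an undriven neuron has two stable states and can store a bit indefinitely.

This leaves three questions.

- How large are the gradients beyond the cutoff?
- Can gradient descent learn there at subexponential cost, with no assumption on the inputs other than boundedness?
- Is a polynomial cost possible?

**Training recurrent networks.** Polynomial guarantees are known for stable linear systems [10] and for dense ReLU networks at a particular initialization scale [1]. The closest work is [6], whose architecture we use. Our optimization step is a Lyapunov argument in the style of [6, 11], with a random-feature comparator [17].

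**Gradients and oscillations.** Chaotic recurrences have exponentially large gradients [16], and compositions of folding maps oscillate exponentially often [19]. Injected noise reduces the sample complexity of RNNs to logarithmic in $T$ [7]. We use no noise. The neurons considered here cannot fold their state, but they are not monotone in their weights, and this is the source of the difficulty.

**Origins of the techniques.** The rate $n^{\Theta(\log n)}$ is known for parametric shortest paths, by results of Gusfield and Carstensen; see [9]. Our upper bound borrows Gusfield's halving recursion. It replaces linear pieces by holomorphic families of orbits, in the spirit of Yomdin [20], and uses classical bounded-distortion estimates. Our lower bound borrows the add-and-undo pattern of register programs [4]. It also borrows from ensemble control [14] the aim of compensating an unknown parameter with one fixed input. The passage from periodic functions to hardness follows [12, 18].

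### 1.1 Our Contributions

- **The order of gradient explosion.** The expected gradient is $T^{O(\log T)}$ for a class of analytic monotone activations (Theorem 4.1). For tanh this is attained at every $\alpha>1$, under the hidden-weight law of [6] (Theorem 4.5).
- **Convergence at every gain.** Plain stochastic gradient descent (SGD) learns random teachers, and tangent-kernel targets with Hölder transportation mappings, at quasi-polynomial cost (Corollary 4.3).
- **Matching lower bounds.** A single random neuron already forces a quasi-polynomial cost on fixed-feature and correlational methods (Theorem 4.6).

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions. We write $D(\theta,r)$ for an open complex disc. Constants $c,C>0$ may change between occurrences. Unless indicated otherwise, they and the $O(\cdot)$ notation depend only on $\alpha$ and $\sigma$. Throughout, $T\ge2$.

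## 2. Learning Dynamical Systems with Risk Minimization

### 2.1 Risk Minimization for Dynamical Systems

An input is $\mathbf X=(X_0,\dots,X_{T-1})$, with $X_t\in\mathbb R^d$ and $\|X_t\|\le1$. Its label is $Y\in\mathbb R^T$. The law of $(\mathbf X,Y)$ is arbitrary; in particular, it may be the empirical law of a training set. For a probability vector $q$, the risk of a predictor $F$ is
$$\mathcal R(F)=\mathbb E\sum_{t=1}^Tq_t\,(F_t(\mathbf X)-Y_t)^2 .$$
Uniform $q$ gives the risk of [6] divided by $T$.

### 2.2 Diagonal Recurrent Neural Networks

We assume that $\sigma:\mathbb R\to[-1,1]$ extends holomorphically to a strip around $\mathbb R$ on which $\sigma'$ has no zeros and both $\sigma'$ and $\sigma''/\sigma'$ are bounded. This covers tanh and the logistic function.

Fix $\alpha\ge0$ and $\beta\in[0,1]$, and put $p=d+1$. A neuron is a pair $\omega=(\varsigma,\xi)$, with a sign $\varsigma$ and a vector $\xi=(\xi_0,u)\in\mathbb R^p$. Its state is
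$$H_0=0,\qquad H_t(\mathbf X;\omega)=\sigma\big(wH_{t-1}+u^\top X_{t-1}\big),\qquad w=\varsigma\alpha+\beta\xi_0 .$$
Let $\pi$ be the law under which $\varsigma$ is uniform and $\xi\sim\mathcal N(0,I_p)$ is independent of it. For $\beta=0$, this is the hidden-weight law of [6]. A network with parameters $\Phi=(c_i,\omega_i)_{i\le m}$ outputs
$$F_t(\mathbf X;\Phi)=m^{-1/2}\sum_{i=1}^mc_iH_t(\mathbf X;\omega_i).$$

Let $L(\mathbf X,\omega)$ be the least $L\ge1$ such that $H_1,\dots,H_T$ are $L$-Lipschitz in $\xi$ on the closed ball of radius $1/L$ about $\xi$. In particular, $\|\nabla_\xi H_t\|\le L$. The central quantity is
$$K=\max\Big\{2p,\ \sup_{\mathbf X}\mathbb E_{\omega\sim\pi}L(\mathbf X,\omega)\Big\}.$$

### 2.3 Gradient Descent for Recurrent Neural Networks

Draw the $\omega_i(0)$ independently from $\pi$, and set $c(0)=0$. At iteration $s$, draw an independent example $(\mathbf X^s,Y^s)$. Take a gradient step of size $1/4$ in all the variables $c_i,\xi_i$ on the loss
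$$\sum_tq_t\big(F_t(\mathbf X^s;\Phi)-Y^s_t\big)^2.$$
For $\beta=1$, this is ordinary SGD on all weights. For $\beta=0$, the recurrent weights remain at $\pm\alpha$.

### 2.4 Main Results: An Overview

**Theorem (informal).** *Let $\sigma=\tanh$, $\beta=0$, $\alpha>1$, and fix $d\ge2$. Then*
$$\sup_{\mathbf X}\mathbb E\|\nabla_uH_T(\mathbf X;\omega)\|=T^{\Theta(\log T)}.$$
*For every input distribution, SGD learns a random teacher to expected risk $1/T$ with width and iteration count $T^{O(d\log T)}$. For some input distribution, this accuracy requires $T^{\Omega(d\log T)}$ fixed features.*

**Remark 2.1 (Why the tangent kernel gives exponential bounds).** For tanh, $\|\nabla_uH_T\|$ is at most $1/(1-\alpha)$ if $\alpha<1$, and at most $T$ if $\alpha=1$. For $\alpha>1$, let $X_0$ be the first basis vector and let the other inputs vanish. Then $H_T$ changes by a constant as $u_1$ crosses $[0,\alpha^{1-T}]$. By Cauchy–Schwarz, $\mathbb E\|\nabla_uH_T\|^2\ge c\alpha^T$. The tangent kernel is a second moment, so it does explode exponentially. Our analysis needs only a first moment.

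## 3. Infinite-Width Limit of Recurrent Neural Networks

For $h\in L^4(\pi)$, define the infinite-width network
$$F^h_t(\mathbf X)=\mathbb E_\pi[h(\omega)H_t(\mathbf X;\omega)].$$
We approximate two classes of targets by such networks. Let $\epsilon\in(0,1)$.

### 3.1 Transportation Mappings

For $\nu\ge1$ and $\gamma\in(0,1]$, let $\mathscr F_{\nu,\gamma}$ consist of the systems
$$F^\star_t(\mathbf X)=\mathbb E_\pi\big[\langle v(\omega),\nabla_\xi H_t\rangle+v_c(\omega)H_t\big],$$
where $\|v\|\le\nu$, $|v_c|\le\nu$, and $v$ is $\gamma$-Hölder in $\xi$ with constant $\nu$. For $\beta=0$, this includes the targets of [6] with Hölder $v_u$ and $v_w=0$. Note that $|F_t^\star|\le\nu(K+1)$.

**Proposition 3.1.** *For every $F^\star\in\mathscr F_{\nu,\gamma}$, there is $h$ with $\|h\|_4\le(\nu K/\epsilon)^{O(1/\gamma)}$ such that $|F_t^\star-F^h_t|^2\le\epsilon$ for all $t$ and all inputs.*

*Proof.* Let $v_r(\varsigma,\xi)=\mathbb E\,v(\varsigma,\xi+rZ)$, where $Z\sim\mathcal N(0,I_p)$. Then
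$$\|v-v_r\|\le\nu(r\sqrt p)^\gamma,\qquad|\operatorname{div}v_r|\le\nu\sqrt p/r .$$
Replacing $v$ by $v_r$ changes $F_t^\star$ by at most $K\nu(r\sqrt p)^\gamma$. Choose $r$ so that this equals $\sqrt\epsilon$. By Gaussian integration by parts, the resulting system is $F^h$ with $h=\langle\xi,v_r\rangle-\operatorname{div}v_r+v_c$. This function satisfies the stated bound. ∎

### 3.2 Random Teacher Networks

A *random teacher* is $Y_t=\sum_ka_kH_t(\mathbf X;\omega_k^\star)$, with fixed coefficients satisfying $\sum_k|a_k|\le1$. Each $\omega_k^\star$ has law $\pi$. The teacher is independent of the inputs and of the student's initialization, and its width is unrestricted.

**Proposition 3.2.** *There is $h$, depending on the teacher, such that $\|h\|_\infty\le(K/\epsilon)^{O(p)}$ and $\mathbb E\,\mathcal R(F^h)\le\epsilon$.*

*Proof.* Choose $R^2=O(p+\log(1/\epsilon))$ with $\pi(\|\xi\|>R)\le\epsilon/2$. Put $r=\epsilon/(8K)$. Let $N_k$ be the set of neurons with sign $\varsigma_k^\star$ and $\|\xi-\xi_k^\star\|\le r$, and set
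$$h=\sum_{k:\,\|\xi_k^\star\|\le R}a_k\,\mathbf 1_{N_k}/\pi(N_k).$$
Each denominator is at least $(cr/\sqrt p)^pe^{-(R+1)^2/2}$, which bounds $\|h\|_\infty$.

The squared difference between $H_t(\mathbf X;\omega_k^\star)$ and the average of $H_t$ over $N_k$ is at most $4rL(\mathbf X,\omega_k^\star)$. This follows from the Lipschitz bound if $rL\le1$, and from $|H_t|\le1$ otherwise. Jensen's inequality now gives $\mathbb E\mathcal R(F^h)\le4rK+\epsilon/2=\epsilon$. ∎

## 4. Convergence of Gradient Descent: Rates and Analysis

### 4.1 Local Lipschitz Continuity of the Hidden State

**Theorem 4.1.** *For every $\alpha\ge0$ and $\beta\in[0,1]$, we have $K\le p\,T^{C\log T}$.*

The proof is in Appendix A.

### 4.2 Convergence of Stochastic Gradient Descent (Projection-Free)

**Theorem 4.2.** *Suppose that $|Y_t|\le B$ and $\|h\|_4\le B$, where $B\ge1$. Then, for all $m$ and $\tau$,*
$$\frac1\tau\sum_{s<\tau}\mathbb E\,\mathcal R(\Phi(s))\le6\mathcal R(F^h)+\frac{4B^2}\tau+\frac{30B^{5/2}\tau\sqrt K}{m^{1/4}} .$$

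*Proof.* Let $\ell_s(c)$ be the loss at iteration $s$ as a function of the readout, with the hidden weights at their current values. It is convex, and $\|\nabla\ell_s\|^2\le4\ell_s$ because $|H_t|\le1$. Hence, for every $\bar c$,
$$\|c(s+1)-\bar c\|^2\le\|c(s)-\bar c\|^2-\tfrac14\ell_s(c(s))+\tfrac12\ell_s(\bar c).$$
Summing gives, surely,
$$\sum_{s<\tau}\ell_s(c(s))\le4\|\bar c\|^2+2\sum_{s<\tau}\ell_s(\bar c).\tag{1}$$
Taking $\bar c=0$ gives $\sum_s\sqrt{\ell_s(c(s))}\le\sqrt2\,\tau B$. Consequently $|c_i(s)|\le\tau B/\sqrt m$ for $s\le\tau$.

Put $L_i=\max_{s<\tau}L(\mathbf X^s,\omega_i(0))$ and $x_i=\tau BL_i/\sqrt m$. Then $\mathbb EL_i\le\tau K$. As long as $\xi_i$ stays within $1/L_i$ of its initial value, its total displacement is at most
$$\sum_s\tfrac12\sqrt{\ell_s(c(s))}\;\frac{|c_i(s)|L_i}{\sqrt m}\le\frac{x_i^2}{L_i}.$$
So if $x_i\le1$, it never leaves that ball. Define
$$\Delta_i=\max_{s<\tau,\;t\le T}\big|H_t(\mathbf X^s;\omega_i(s))-H_t(\mathbf X^s;\omega_i(0))\big| .$$
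We have $\Delta_i\le x_i^2$ if $x_i\le1$, and $\Delta_i\le2$ always. Therefore
$$\mathbb E\Delta_i^4\le16\,\mathbb Ex_i\le16\tau^2BK/\sqrt m.$$

Now take $\bar c_i=h(\omega_i(0))/\sqrt m$, so that $\mathbb E\|\bar c\|^2\le B^2$. At the initial hidden weights, the output with readout $\bar c$ is within $B/\sqrt m$ of $F^h_t(\mathbf X^s)$ in $L^2$. By Minkowski's and Hölder's inequalities, the movement of the hidden weights adds at most $B\max_i\|\Delta_i\|_4$. Thus
$$\mathbb E\ell_s(\bar c)\le3\big[\mathcal R(F^h)+B^2/m+4B^{5/2}\tau\sqrt K\,m^{-1/4}\big].$$
Substituting this into (1) proves the theorem. ∎

**Corollary 4.3.** *For every gain and every input distribution, a uniformly chosen SGD iterate has expected risk at most $\epsilon$, for suitable $m$ and $\tau$ bounded by*

1. *$\big(\nu d\,T^{\log T}/\epsilon\big)^{O(1/\gamma)}$, if the labels come from $\mathscr F_{\nu,\gamma}$;*
2. *$\big(d\,T^{\log T}/\epsilon\big)^{O(d)}$, if they come from a random teacher. Here the expectation includes the teacher.*

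*Proof.* Apply Proposition 3.1 or 3.2 with error $\epsilon/12$, and let $B\ge1$ bound both $\|h\|_4$ and the labels. In Theorem 4.2, take $\tau=\lceil16B^2/\epsilon\rceil$ and $m\ge(120B^{5/2}\tau\sqrt K/\epsilon)^4$. Theorem 4.1 bounds $K$. ∎

Neither bound depends on the size of the training set.

### 4.3 Matching Lower Bounds

In this subsection, $\sigma=\tanh$, $\beta=0$, $\alpha>1$ and $d\ge2$. Write $u=(u_1,u')$. The following construction is proved in Appendix B.

**Proposition 4.4.** *There is a constant $u_*>0$ such that the following holds for $T\ge T_0(\alpha)$. There exist*

- *an integer $N\ge T^{c\log T}$;*
- *an odd 1-Lipschitz function $\chi$ with $|\chi(s)|\ge c|s|$ on $[-1,1]$;*
- *inputs $\mathbf X(e)$, depending affinely on $e$ in the unit ball of $\mathbb R^{d-1}$,*

*such that*
$$\big|H_T(\mathbf X(e);\omega)-\chi\big(\sin(N\langle e,u'\rangle)\big)\big|\le\exp(-T^c)$$
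*whenever $w=\alpha$, $|u_1-u_*|\le1/(4\sqrt T)$ and $|\langle e,u'\rangle|\le1$.*

**Theorem 4.5.** *For $T\ge T_0(\alpha)$, some input satisfies $\mathbb E\|\nabla_uH_T\|\ge T^{c\log T}$.*

*Proof.* Let $e$ be the first basis vector. With probability at least $c/\sqrt T$, the pair $(w,u_1)$ satisfies the conditions of Proposition 4.4. In that case, $H_T$ has variation at least $cN$ over $u_2\in[-1,1]$. The Gaussian density is bounded below there, so $\mathbb E|\partial_{u_2}H_T|\ge cN/\sqrt T$. ∎

A *correlational query* is a function $\varphi(\mathbf X)$ with $\|\varphi\|\le1$. It is answered by $\mathbb E[\varphi(\mathbf X)Y_T]$, up to an adversarial error bounded by a given tolerance. For any model, the population gradient of the squared loss depends on the labels only through such correlations.

**Theorem 4.6.** *Let $T\ge T_0(\alpha,d)$ and $M=T^{cd\log T}$. There is an input distribution for which the following holds when predicting $Y_T=H_T(\mathbf X;\omega^\star)$, with $\omega^\star\sim\pi$.*

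1. *In every function space of dimension at most $M$, chosen independently of $\omega^\star$, the best predictor has expected squared error greater than $1/T$.*
2. *Every algorithm making at most $M$ correlational queries with tolerance $1/M$ has expected squared error greater than $1/T$ against some valid oracle.*

*Proof.* Use $\mathbf X(e)$ with $e$ uniform in the unit ball. Choose the constant in $M$ so that $M\le N^{(d-1)/4}$. Condition on the event
$$w=\alpha,\qquad |u_1-u_*|\le1/(4\sqrt T),\qquad\|u'\|\le1.$$
It has probability at least $c_d/\sqrt T$, so a constant lower bound on the conditional error suffices.

On this event, $Y_T$ is uniformly within $\exp(-T^c)$ of $f_{u'}(e)=\chi(\sin(N\langle e,u'\rangle))$. By the Riemann–Lebesgue lemma, $\mathbb E\|f_{u'}\|^2\ge c$ for large $T$.

The periodic function $\chi\circ\sin$ is odd and 1-Lipschitz. It therefore has mean zero, and the moduli of its Fourier coefficients sum to at most 2. The conditional density of $u'$ is bounded. Applying Plancherel's theorem to each Fourier mode gives
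$$\mathbb E\langle\varphi,f_{u'}\rangle^2\le C_dN^{-(d-1)}\|\varphi\|^2.\tag{2}$$
Summing (2) over an orthonormal basis shows that the projection of $f_{u'}$ onto an $M$-dimensional space has expected squared norm $o(1)$. This proves part 1.

For part 2, fix the algorithm's random seed, and let the oracle answer zero whenever that is valid. Consider the queries made when all answers are zero. By (2) and Chebyshev's inequality, all these answers are valid except with probability $O_d(M^3N^{-(d-1)})=o(1)$. Outside this exceptional event, the output is one fixed function. Since the targets are bounded, the estimate of part 1 for the span of that function finishes the proof. ∎

Part 1 includes the tangent features of any architecture with at most $M$ parameters. Corollary 4.3 attains the same order in the exponent, as does the span of the initial hidden states used in its proof.

## 5. Conclusion and Future Work

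Beyond the cutoff, the expected gradient of a diagonal tanh network grows like $T^{\Theta(\log T)}$. The same scale bounds the cost of SGD and is necessary for fixed-feature and correlational methods.

The results have several limits. Our guarantees hold in expectation and use a zero initial readout, whereas [6] uses a symmetric one. We do not treat transportation mappings that are merely bounded, and training the recurrent weights requires $\beta>0$. Most hidden weights move little in our analysis, so it shows no benefit from feature learning. Finally, Theorem 4.6 does not cover algorithms that exploit exact individual samples. Whether it extends to constant accuracy is open.

## Appendix A. Proof of the Lipschitz Bound

### A.1 One Parameter

**Proposition A.1.** *Let $w,b_0,\dots,b_{T-1}$ be real affine functions of $\theta$ with slopes in $[-1,1]$. Suppose that $|w|+|b_t|\le R$ on $[0,1]$, where $R\ge2$. Define*
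$$z_1=b_0,\qquad z_{t+1}=w\,\sigma(z_t)+b_t.$$
*Then $[0,1]$ can be partitioned into at most $(RT)^{C\log T}$ intervals $I$ with the following property. For each $\theta_0\in I$, every $\sigma(z_t)$ extends holomorphically to $D(\theta_0,|I|)$ and stays within $1$ of its value at $\theta_0$.*

*Proof.* Let $\eta>0$ be a sufficiently small constant, and let $\sigma_1$ bound $|\sigma'|$ on the strip. Cut $[0,1]$ into $O(T)$ intervals of length at most $\eta/T$.

If $|w|\le1/(4\sigma_1)$ somewhere on such an interval, then $|w|\sigma_1\le1/2$ on the discs in question. Induction gives $|z_t(\theta)-z_t(\theta_0)|\le4|\theta-\theta_0|$, which suffices. So consider an interval on which $|w|\ge1/(4\sigma_1)$.

**Step 1: good intervals.** A *block* is a set of consecutive times. An *orbit* on a block, at parameter $\theta$, is a vector satisfying $z_{j+1}=w(\theta)\sigma(z_j)+b_j(\theta)$, with arbitrary first entry. It is *admissible* if $\theta$ is real and all entries lie in $[-R,R]$.

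Call $I$ *good* for a block if every admissible orbit $z$ at every $\theta_0\in I$ extends to a holomorphic family of orbits $z(\theta)$ on $D(\theta_0,|I|)$, real for real $\theta$, with $\|z(\theta)-z\|_1\le100\eta$.

Call $I$ *fine* if the same holds on $D(\theta_0,10|I|)$ with bound $\eta$. Both properties pass to subintervals. By the Schwarz lemma, cutting a good interval into 1000 equal parts gives fine intervals.

**Step 2: reference orbits.** Let $I$ be fine for a block. Among all admissible orbits at all parameters in $I$, choose a maximal family with pairwise $\ell^1$ distances greater than $3\eta$. Call its members *references*.

There are $O(RT)$ references. Indeed, continue them to the midpoint of $I$. This gives $\eta$-separated real orbits at a common parameter, with entries in $[-R-1,R+1]$. Order them by their first entry. Since $\sigma$ is monotone, every coordinate is monotone in this order. The distances between consecutive orbits therefore sum to at most $(2R+2)T$.

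For a reference $a$ at parameter $\theta_a$, with continuation $a(\theta)$, define a real tangent vector $\dot a$ by
$$\dot a_{j+1}=w(\theta_a)\sigma'(a_j)\dot a_j,\qquad\|\dot a\|_1=1.$$
The bound on $\sigma''/\sigma'$ gives $|\sigma'(a_j)|\ge e^{-CR}$. Hence $|\dot a_j|\ge e^{-CRT}$ for all $j$.

Let $k$ be either endpoint of the block. We claim:

**(a)** For $\theta\in D(\theta_a,10|I|)$ and complex $|x|\le9\eta$, there is an orbit $Z(\theta,x)$, holomorphic and real for real arguments, with
$$Z_k=a_k(\theta)+\dot a_kx,\qquad\|Z-a(\theta)\|_1\le2|x|.$$

**(b)** Every admissible orbit at $\theta_0\in I$ equals $Z(\theta_0,x)$ for some reference and some real $|x|\le8\eta$.

To prove these, note that for distinct $z,z'$ within a small distance $\varrho$ of $a_j$,
$$w(\theta)\frac{\sigma(z)-\sigma(z')}{z-z'}=\frac{\dot a_{j+1}}{\dot a_j}\big(1+O(\varrho+\eta/T)\big).\tag{3}$$
Thus the $j$th map is injective on a disc of constant radius about $a_j(\theta)$. Its image contains the disc of radius $c|\dot a_{j+1}/\dot a_j|$ about $a_{j+1}(\theta)$.

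Starting from $Z_k$, solve forwards or backwards. While $|Z_j-a_j(\theta)|\le2|\dot a_jx|$, the next step is defined. By (3), it multiplies $(Z_j-a_j(\theta))/\dot a_j$ by a factor
$$1+O\big(|a_i(\theta)-a_i|+|\dot a_ix|+\eta/T\big),$$
where $i$ is the earlier of the two times. These errors sum to $O(\eta)$, so the inductive bound persists. This proves (a).

For (b), maximality gives a reference with $\|z-a(\theta_0)\|_1\le4\eta$. By (3), the numbers $|z_j-a_j(\theta_0)|/|\dot a_j|$ agree within a factor of 2. Each is therefore at most $8\eta$. A real orbit is determined by its $k$th entry, which proves (b).

**Step 3: a scalar partition.** Suppose that $g$ is holomorphic on the disc of radius $9|I|$ about the midpoint of $I$, real on the real axis, and bounded by $e^{CRT}$. We claim that $I$ splits into $O((RT)^3)$ intervals $J$, on each of which either $|g|>1$ throughout, or
$$|g(\theta)-g(\theta_0)|\le\eta\qquad\text{for }\theta_0\in J,\ \theta\in D(\theta_0,|J|).\tag{4}$$

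A Taylor polynomial $P$ of degree $n=O(RT)$ approximates $g$ within $\eta/4$ on the disc of radius $2|I|$. Cut $I$ at the points where $|P|$ crosses 2. On pieces where $|P|\ge2$, the first alternative holds.

On any other piece $J'$, Bernstein's ellipse inequality gives $|P|=O(1)$ within distance $c|J'|/n^2$ of $J'$. Cutting $J'$ into $O(n^2)$ equal parts gives (4), by Cauchy's estimate.

**Step 4: joining two blocks.** Let $I$ be fine for two blocks, the first ending and the second starting at time $k$. For a reference $a$ of the first and a reference $a'$ of the second, set
$$g(\theta)=\frac{a_k(\theta)-a'_k(\theta)}{\max(|\dot a_k|,|\dot a'_k|)}.$$
Apply Step 3 to these $O(R^2T^2)$ functions. The common refinement has $O((RT)^5)$ intervals $J$. We show that each is good for the union of the blocks.

Take an admissible orbit on the union at $\theta_0\in J$. By (b), its two parts are $Z(\theta_0,x)$ and $Z'(\theta_0,x')$, with $|x|,|x'|\le8\eta$. They agree at time $k$, so the corresponding $g$ satisfies $|g(\theta_0)|\le16\eta$. Hence (4) holds for this $g$.

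Suppose that $|\dot a_k|\ge|\dot a'_k|$; the other case is symmetric. Keep $x'$ fixed and put
$$x(\theta)=x-\operatorname{sign}(\dot a_k)\,\big(g(\theta)-g(\theta_0)\big).$$
Then $|x(\theta)|\le9\eta$ and $Z_k(\theta,x(\theta))=Z'_k(\theta,x')$ on $D(\theta_0,|J|)$. The two parts therefore join into a holomorphic family of orbits. By (a), each part moves by at most $18\eta+2\eta+16\eta$. The total is below $100\eta$, as required.

**Step 5: recursion.** The initial intervals are good for blocks with two times: keep the first entry fixed. Let $\mathcal N(\ell)$ bound the number of good intervals needed for a block with at most $\ell$ transitions. Overlaying two interval partitions adds their sizes. Steps 1 and 4 thus give
$$\mathcal N(2\ell)\le C(RT)^5\,\mathcal N(\ell),$$
and hence $\mathcal N(T)\le(RT)^{C\log T}$.

It remains to impose $z_1=b_0$. Apply Step 4 once more at $k=1$, replacing the left references by the single function $a_1(\theta)=b_0(\theta)$, with $\dot a_1=0$. The true orbit is admissible. Its resulting continuation satisfies $z_1(\theta)=b_0(\theta)$, so it is the true orbit for all $\theta$ in the disc. It moves by at most $100\eta$, which proves the proposition. ∎

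### A.2 Proof of Theorem 4.1

We use two inequalities for a real polynomial $P$ of degree at most $k$ on the unit ball $\mathbb B\subset\mathbb R^p$:

- For measurable $E\subset\mathbb B$, we have $\sup_{\mathbb B}|P|\le(4p|\mathbb B|/|E|)^k\sup_E|P|$ (Brudnyi–Ganzburg [5]).
- We have $\sup_{\mathbb B}\|\nabla P\|\le k^2\sup_{\mathbb B}|P|$ (Kellogg [13]).

Fix $\mathbf X$ and $\varsigma$. Let $P_{t,k}$ be the homogeneous part of degree $k$ of the Taylor series of $H_t$ at $\xi$. For a unit vector $e$, put
$$\Gamma(\xi,e)=\max\Big\{1,\ \sup_{t\le T,\,k\ge1}|P_{t,k}(e)|^{1/k}\Big\}.$$
Apply Proposition A.1 along $\xi+\theta e$, with $R(\xi)=\alpha+3+|\xi_0|+\max_t|u^\top X_t|$. Cauchy's estimate gives $\Gamma\le1/|I|$ on each interval $I$. Therefore
$$\int_0^1\Gamma(\xi+\theta e,e)\,d\theta\le(R(\xi)T)^{C\log T}.$$
For $\theta\in[0,1]$, the Gaussian density at $\xi+\theta e$ is at most $\exp|\langle\xi,e\rangle|$ times the density at $\xi$. Also, $(\mathbb ER^k)^{1/k}\le\alpha+3+(T+1)\sqrt k$. A change of variables and Cauchy–Schwarz give
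$$\mathbb E\,\Gamma(\xi,e)\le\mathbb E\big[\exp|\langle\xi,e\rangle|\,(RT)^{C\log T}\big]\le T^{C'\log T}.$$

Let $\bar\Gamma(\xi)$ be the average of $\Gamma(\xi,e)$ over directions. For at least half of all directions, $\Gamma\le2\bar\Gamma$. By homogeneity, $|P_{t,k}|\le(2\bar\Gamma)^k$ on half of $\mathbb B$. The first inequality above gives $|P_{t,k}|\le A^k$ on $\mathbb B$, where $A=16p\bar\Gamma$.

The Taylor series thus converges within distance $1/(2A)$ of $\xi$. It equals $H_t$ there, by analyticity along rays. The second inequality bounds its gradient on that ball by $A\sum_kk^22^{1-k}=12A$. Hence $L\le192\,p\,\bar\Gamma$, and taking expectations completes the proof. ∎

## Appendix B. Proof of Proposition 4.4

We build input segments that add a prescribed function of $g_0=\langle e,u'\rangle$ to the state. Six segments that add multiples of $G$, together with polynomially many further steps, will add $Q\circ G$ for a polynomial $Q$ of large degree. Iterating this logarithmically many times gives degree $T^{\Omega(\log T)}$.

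### B.1 Steps and Words

Let $n$ be large and put $\delta=n^{-C_0}$, where $C_0$ is an even integer. We write $O^*(x)$ for a quantity bounded by $n^C|x|$ for all large $n$, where $C$ does **not** depend on $C_0$. Only finitely many such exponents occur. We fix $C_0$ last, so large that every $O^*(\sqrt\delta)$ term below is $o(n^{-3})$.

Let $\bar a>a^\circ>0$ satisfy $\alpha\operatorname{sech}^2\bar a=1/\alpha$ and $\alpha\operatorname{sech}^2a^\circ=1$. Put $t_0=\tanh a^\circ$ and $u_*=2(\bar a+\alpha)$. Write $u_1=u_*(1+\delta^7\theta)$.

For $|a_t|\le\bar a$ and $|\kappa_t|\le1$, choose the input
$$X_t=\big((a_{t+1}-\alpha\tanh a_t)/u_*,\ \delta^2\kappa_te\big),$$
which has norm at most 1. Take $a_0=a_T=0$, and define $y_t$ by $H_t=\tanh((1+\delta^7\theta)a_t+\delta^2y_t)$. Then $y_0=0$ and $y_{t+1}=S_{a_t}(y_t)+\kappa_tg_0$, where
$$S_a(y)=\frac{\alpha}{\delta^2}\Big[\tanh\big((1+\delta^7\theta)a+\delta^2y\big)-(1+\delta^7\theta)\tanh a\Big].$$

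We call $S_a$ a *step*, and a composition of steps a *word*. The terms $\kappa_tg_0$ are used only in Lemma B.4. The *slope* of a step is $\lambda(a)=\alpha\operatorname{sech}^2a$, which can take any value in $[1/\alpha,\alpha]$. Negating every $a$ in a word $V$ gives its *mirror* $\widetilde V(y)=-V(-y)$. Taylor expansion gives
$$S_a(y)=\lambda(a)y+\delta^5r(a)\theta+O(\delta^2|y|^2+\delta^{12}|\theta|^2),\tag{5}$$
where $r(a)=\alpha(a\operatorname{sech}^2a-\tanh a)$ has sign opposite to $a$.

**Lemma B.1.** *The following words exist. Each has $O(\delta^{-3})$ steps, and the estimates hold for complex $y,\theta=O^*(1)$.*

1. *For real $b=O^*(1)$, there is a word equal to $y+b\theta+O^*(\delta^2)$ whose slopes have product 1.*
2. *For $s\in[-1,1]$ and real $|x|\le x_0(\alpha)$, there is a word $\Psi_{s,x}$, continuous in $x$, whose slopes have product $1+\delta xs$ and which satisfies*
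$$\Psi_{s,x}(y)=y+\delta\,\frac{xsy-\frac43y^3}{1-sy}+O^*(\delta^2).$$
*This holds provided that $|1-s'y|\ge1/(16n^2)$ for all $s'$ between $0$ and $s$.*

*Proof.* (1) If $|b|\le\delta^2$, use the empty word. Otherwise, let $J=\lceil8\log_\alpha(1/\delta)\rceil$. Use $J$ steps of slope $\lambda\in[1/\alpha,1]$, followed by $J$ steps of slope $1/\lambda$, all with $ab\le0$.

Let $\Lambda_j$ be the product of the slopes before step $j$. By (5), the coefficient of $\theta$ is $\delta^5\sum_jr(a_j)/\Lambda_{j+1}$. Its modulus is below $\delta^2$ at $\lambda=1$, and at least $c\delta^{-3}$ at $\lambda=1/\alpha$. Some $\lambda$ therefore makes it equal to $b$.

All its terms have the same sign, so $\delta^5/\min_j\Lambda_j=O(|b|)$. The remainders in (5), divided by $\Lambda_{j+1}$, then sum to $O^*(\delta^2)$.

(2) First let $\theta=0$. For any word, put $Z_j=\Lambda_j/y_j$. The addition formula for tanh gives
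$$Z_{j+1}=\delta^2\Lambda_j\big(\coth(\delta^2y_j)+\tanh a_j\big)=Z_j+\delta^2\Lambda_j\tanh a_j+\frac{\delta^4\Lambda_j^2}{3Z_j}+O^*(\delta^8),\tag{6}$$
as long as $\Lambda_j=O(1)$ and $1/Z_j=O^*(1)$.

A *$\lambda$-pair* is a step of slope $\lambda$ with $a\ge0$, followed by a step of slope $1/\lambda$ with $a\le0$. Its translation terms in (6) sum to $\delta^2t(\lambda)$, where
$$t(\lambda)=\sqrt{1-\lambda/\alpha}-\lambda\sqrt{1-1/(\alpha\lambda)}.$$
This function is strictly decreasing, and $t(1)=0$. A $\lambda$-pair followed by its mirror sends $Z$ to $Z+\delta^4k(\lambda)/Z+O^*(\delta^6)$, where $k(\lambda)=2(1+\lambda^2)/3$.

For small $x_0$, we can choose $\lambda$ and $\lambda'$ continuously in $x$ so that $k(\lambda)=\frac43-xs^3$ and $t(\lambda')=-xs^2$. Concatenate the following:

- $\lfloor|s|/(t_0\delta^2)\rfloor$ steps with $a=-\operatorname{sign}(s)a^\circ$, which translate $Z$ by $-s+O^*(\delta^2)$;
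- $\delta^{-3}$ repetitions of the $\lambda$-pair followed by its mirror;
- the mirror of the first part;
- $\delta^{-1}$ repetitions of the $\lambda'$-pair.

The hypothesis on $y$ keeps $1/Z_j=O^*(1)$ throughout. Summing (6) shows that the word acts as
$$Z\mapsto Z-\delta xs^2+\delta\,\frac{\frac43-xs^3}{Z-s}+O^*(\delta^2).$$
Return to $y=1/Z$ and append one step of slope $1+\delta xs$. This gives the stated formula at $\theta=0$.

The same computation shows that, within distance $\delta$ of the orbit, every subword is within $O^*(\delta)$ of a Möbius map with derivative $O^*(1)$. By Cauchy's estimate, its own derivative is $O^*(1)$ within distance $\delta/2$. A nonzero $\theta$ changes each of the $O(\delta^{-3})$ steps by $O^*(\delta^5)$. Telescoping bounds the total change by $O^*(\delta^2)$. ∎

### B.2 Prescribing Taylor Coefficients

Let $\mathcal E=\{(\varrho+1/\varrho)/2:|\varrho|=1+1/n\}$, an ellipse around $[-1,1]$. Define
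$$\Omega=\{v/\mu:\ v\in\mathbb R^2,\ \|v\|=1,\ \mu\text{ on or outside }\mathcal E\}\cup\{0\}\subset\mathbb C^2.$$
We write its points as $\zeta=(g,\theta)$. For $\zeta\in\Omega$ and $b$ in the real unit disc,
$$\|\zeta\|\le2n,\qquad|1-b\cdot\zeta|\ge1/(8n^2),\qquad(0,\theta)\in\Omega.\tag{7}$$
Write $f\equiv f'$ if the Taylor polynomials of degree $n$ at $\zeta=0$ agree. If $f$ is holomorphic near $\Omega$, $|f|\le1$ on $\Omega$ and $f\equiv0$, then the Schwarz lemma on each line gives
$$|f(\zeta)|\le2^{-n}\qquad\text{for real }\|\zeta\|\le1/4.\tag{8}$$

**Lemma B.2.** *There are $O^*(1)$ points $b_i=s_i(1,r_i)$ in the unit disc, with $r_i=O^*(1)$, and a linear map $\Pi$ on Taylor polynomials of degree $n$, with the following property. Put*
$$d_x(\zeta)=\sum_ix_i\frac{b_i\cdot\zeta}{1-b_i\cdot\zeta}.$$
*If $f$ is holomorphic near $\Omega$, has real Taylor coefficients and satisfies $f(0)=0$, then $d_{\Pi f}\equiv f$ and $\|\Pi f\|_\infty=O^*(\sup_\Omega|f|)$.*

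*Proof.* Let $f_k$ be the homogeneous parts of $f$. By the binomial theorem, there is a unique linear functional $\phi$ on polynomials in $b$ of degree at most $n$ such that $\phi((b\cdot\zeta)^k)=f_k(\zeta)$ for all $k\le n$. For a unit vector $v$ and a univariate polynomial $U$ of degree at most $n$,
$$\phi\big(U(b\cdot v)\big)=\frac1{2\pi i}\oint_{\mathcal E}U(\mu)f(v/\mu)\frac{d\mu}\mu.$$

Let $U_k$ be the Chebyshev polynomials of the second kind, and let $v_{jk}$ have angle $j\pi/(k+1)$. The functions $\pi^{-1/2}U_k(b\cdot v_{jk})$, for $0\le j\le k\le n$, form an orthonormal basis of these polynomials in $L^2$ of the disc [15]. Since $|U_k|\le3(k+1)$ on $\mathcal E$, the value of $\phi$ on each basis element is $O^*(\sup_\Omega|f|)$.

Choose the $b_i$ as a $1/(2n^2)$-net of the disc, of size $O(n^4)$, with $|s_i|\ge1/(10n^2)$. By Kellogg's inequality, the supremum of a polynomial of degree at most $n$ on the disc is at most twice its maximum on the net. By the Hahn–Banach theorem, integration against each basis element is then a combination of evaluations at the $b_i$, with total absolute weight at most $2\sqrt\pi$.

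Fix these combinations and expand $\phi$ in the basis. This gives $\phi(P)=\sum_ix_iP(b_i)$, with $x$ linear in $f$ and of the required size. Taking $P=(b\cdot\zeta)^k$ shows that $d_x\equiv f$. ∎

The next lemma converts polynomial accuracy into exponential accuracy. For $j\in\{-1,2\}$, an *insertion* is a function $A_j(y;\zeta)$, holomorphic near $\{|y|\le n^2\}\times\Omega$ and real for real arguments, such that
$$A_j=y+jg+O^*(\delta^2),\qquad A_j(0;0)=0,\qquad\partial_yA_j(0;0)=1.$$

**Lemma B.3.** *Fix insertions $A_{-1}$ and $A_2$. Let $P$ be the identity or $\alpha S_{\bar a}$. Let $G$ be a real polynomial with $G(0)=0$ and $|G|\le\delta^2$ on $\Omega$. There is a composition $\mathcal C$ of $O^*(\delta^{-3})$ steps and six insertions, followed by $P$, with these properties.*

1. *It is holomorphic near $\{|y|\le\delta\}\times\Omega$. On this set,*
$$\mathcal C(y)-\mathcal C(0)-\mathcal C'(0)y=O(\delta^{-1/2}|y|^2).$$
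2. *For real $\|\zeta\|\le1/4$, both $|\mathcal C(0)-G|$ and $|\mathcal C'(0)-1|$ are at most $2^{-n}$.*
3. *For such $\zeta$ and real $|y|\le\delta$, every insertion is entered in $[-1/2,1/2]$. Errors of size $\varepsilon=O(\delta^2)$ in the insertions change the output by $O(\varepsilon)$.*

*Here primes denote derivatives in $y$.*

*Proof.* For $\|x\|_\infty\le x_0$, define a word $V_x$ as follows. For each $i$ in turn, add $r_i\theta$, apply $\Psi_{s_i,x_i}$, and subtract $r_i\theta$, using the words of Lemma B.1. By (7), that lemma applies when the input is $g+y$ with $|y|\le n^{-3}$. It gives
$$V_x(g+y)=g+y+\delta\big(d_x(\zeta)-\psi(\zeta)\big)+O^*(\delta|y|+\delta^2),$$
where $\psi=O^*(1)$ does not depend on $x$. The mirror word cancels $\psi$:
$$M_x:=A_{-1}\circ V_x\circ A_2\circ\widetilde V_0\circ A_{-1},\qquad M_x(y)=y+\delta d_x+O^*(\delta|y|+\delta^2).$$
Cauchy's estimate gives $M_x'=1+O^*(\delta)$ for $|y|\le\sqrt\delta$.

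Let $B$ consist of $\delta^{-5/2}$ steps with $a=-a^\circ$. Each step is $y+t_0\delta^2y^2+O(\delta^4|y|^3)+O^*(\delta^5)$. For $|y|\le\sqrt\delta/10$, the iterates stay below $\sqrt\delta/4$ in modulus, and
$$B(y)=y+t_0\delta^{-1/2}y^2+O(|y|^3/\delta)+O^*(\delta^{5/2}).$$
In particular, $B'(y)=1+2t_0\delta^{-1/2}y+O^*(\delta)$ when $y=O^*(\delta)$.

Set
$$\mathcal C=P\circ S\circ M_{\hat x}\circ B\circ M_x .$$
Here $S$ is one step, of slope $1+O^*(\delta)$, chosen continuously in $(x,\hat x)$ so that $\mathcal C'(0)=1$ at $\zeta=0$. The estimates above give
$$\frac{\mathcal C(0)-G}\delta=d_x+d_{\hat x}+E_1,\qquad\frac{\mathcal C'(0)-1}{2t_0\sqrt\delta}=d_x+E_2 .$$
The functions $E_1,E_2$ are holomorphic near $\Omega$, are $O^*(\sqrt\delta)$ on $\Omega$, and vanish at $\zeta=0$. Their Taylor coefficients are real and continuous in $(x,\hat x)$.

By Lemma B.2, the continuous map
$$(x,\hat x)\mapsto(-\Pi E_2,\ \Pi E_2-\Pi E_1)$$
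sends the cube $\|x\|_\infty,\|\hat x\|_\infty\le x_0$ into itself. Brouwer's theorem provides a fixed point. At that point, $\mathcal C(0)\equiv G$ and $\mathcal C'(0)\equiv1$, so (8) gives property 2.

Property 1 follows from Cauchy's estimate, since $|\mathcal C|\le\sqrt\delta$ for $|y|\le\sqrt\delta/20$.

For property 3, each insertion is entered within $O^*(\delta)$ of $0$ or $\pm g$. Near the points where they are evaluated, the maps $A_j,V_x,\widetilde V_0,B,S,P$ all have derivative $1+o(1)$. The composition $\mathcal C$ contains a bounded number of them. ∎

### B.3 Composing Polynomials

We first need a contraction that is insensitive to $u_1$. Apply Lemma B.3 with $A_j=y+jg$, $G=0$ and $P=\alpha S_{\bar a}$, and then set $g=0$. The insertions become identities, so $\mathcal C=\alpha D$ for a word $D$. Define
$$\widehat D(y)=y/\alpha+D(y)-D(0)-D'(0)y.$$
For $|y|\le\delta$, we have
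$$\begin{aligned}\widehat D(y)&=y/\alpha+O(\delta^{-1/2}|y|^2)&&\text{if }(0,\theta)\in\Omega,\\ |D(y)-\widehat D(y)|&\le2^{1-n}&&\text{if }\theta\in[-\tfrac14,\tfrac14].\end{aligned}\tag{9}$$

From now on, words may contain the terms $\kappa_tg_0$. For an integer $L$, call a word $W$ an *$L$-adder* for a function $G$ if
$$\big|\alpha^{2L}W(\alpha^{-2L}y)-y-G(g_0)\big|\le\alpha^{-L}$$
for all real $|y|\le1$, $|g_0|\le1$ and $|\theta|\le1/8$.

**Lemma B.4.** *Let $Q_1,Q_2,\dots$ be real polynomials of degree at most $\ell$ that fix $0$ and map $[-1,1]$ into itself. Put $G_k=Q_k\circ\dots\circ Q_1$, with $G_0$ the identity. Suppose that*
$$\alpha^L\ge n^{2\ell}\delta^{-2},\qquad\alpha^{12\cdot4^kL}\le2^n.$$
*Then, for each $b\in[-1,1]$, the function $bG_k$ has an $L$-adder of length at most $7^k\delta^{-4}$.*

*Proof.* For $k=0$, use $S_0\circ D$, with $\kappa=b\alpha^{-2L}$ in the last step. By (9), the normalized error is $O(\alpha^{2L}2^{-n}+\delta^{-1/2}\alpha^{-2L})$, which is at most $\alpha^{-L}$.

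Let $k\ge1$. Put $J=8L$ and $J_0=\lceil3\log_\alpha(1/\delta)\rceil\le J$. Define
$$A_j(y;\zeta)=S_0^{J}\Big(\widehat D^{J-J_0}\big(S_{\bar a}^{J_0}(y)\big)+\alpha^{-J}jg\Big).$$
We check that these are insertions. By (5),
$$S_{\bar a}^{J_0}(y)=\alpha^{-J_0}\big(y+O^*(\delta^2)\big)=O^*(\delta^3).$$
By (9), the relative errors of the subsequent maps $\widehat D$ are bounded by a geometric series with sum $O^*(\delta^{5/2})$. Those of the maps $S_0(y)=\alpha y(1+O(\delta^4|y|^2))$ sum to $O^*(\delta^4)$. Thus $A_j=y+jg+O^*(\delta^2)$, uniformly in $J$. The two conditions at the origin hold exactly.

Apply Lemma B.3 with these insertions, with $P$ the identity, and with
$$G(\zeta)=\alpha^{-2L}b\,Q_k(8g).$$
This is allowed because Bernstein's inequality gives $|Q_k(8g)|\le(33n)^\ell\le n^{2\ell}$ on $\Omega$.

Evaluate at $g=G_{k-1}(g_0)/8$, so that $\|\zeta\|\le1/4$. Turn each insertion into a word by two replacements:

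- Replace $\widehat D$ by $D$.
- Replace the addition of $\alpha^{-J}jg$ by a $4L$-adder for $(j/8)G_{k-1}$, which exists by induction.

Since $\widehat D$ is a contraction near 0, the first replacement changes the state by $O(2^{-n})$. By property 3, the inner adder is entered within its range, so the second replacement costs at most $\alpha^{-J-4L}$. The map $S_0^J$ is $\alpha^J$-Lipschitz on $\mathbb R$. Each insertion therefore changes by $O(\alpha^{8L}2^{-n}+\alpha^{-4L})=O(\alpha^{-4L})$.

By Lemma B.3, the resulting word satisfies
$$W(\alpha^{-2L}y)=\alpha^{-2L}\big(y+bG_k(g_0)\big)+O(\delta^{-1/2}\alpha^{-4L}).$$
Since $\alpha^{-L}\le\delta^2$, it is an $L$-adder.

Finally, $J=O(n)$, so the length is at most $6\cdot7^{k-1}\delta^{-4}+O^*(\delta^{-3})\le7^k\delta^{-4}$. ∎

### B.4 Completion of the Proof

Choose
$$n=\lfloor T^{1/(14C_0)}\rfloor,\qquad L=\lceil\sqrt n\rceil,\qquad k=\lfloor\tfrac14\log_4n\rfloor,$$
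and an integer $\ell\in[n^{1/4},2n^{1/4}]$ that is 1 modulo 4. For large $T$, the hypotheses of Lemma B.4 hold.

Let $Q_1$ be the Taylor polynomial of $\sin$ of degree $\ell$. Let $Q_2,\dots,Q_k$ all equal the Chebyshev polynomial of the first kind of degree $\ell$. Their composition is the Chebyshev polynomial of degree
$$N=\ell^{k-1}\ge T^{c\log T}.$$
It is $N^2$-Lipschitz on $[-1,1]$. Since $N$ is 1 modulo 4, it sends $\sin g_0$ to $\sin(Ng_0)$. Hence $|G_k(g_0)-\sin(Ng_0)|\le N^2/\ell!$.

Run an $L$-adder for $G_k$ from $y=0$. Follow it by $I$ steps $S_0$, where $I$ is chosen so that $\delta^2\alpha^{I-2L}\in(1/\alpha,1]$. The total length is at most $7^k\delta^{-4}+O(n)<T$. Pad the beginning with steps $S_0$, which fix $0$, to reach length $T$. Define
$$\chi(s)=\tanh\big(\delta^2S_0^I(\alpha^{-2L}s)\big).$$
This function is odd and 1-Lipschitz. For $|s|\le1$, the successive arguments of tanh are bounded by a geometric sequence ending at 1. The inequality $|\tanh z|\ge|z|\exp(-z^2)$ therefore gives $|\chi(s)|\ge c|s|$.

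We conclude that
$$\big|H_T-\chi(\sin Ng_0)\big|\le\alpha^{-L}+N^2/\ell!\le\exp(-T^c)$$
whenever $|g_0|\le1$ and $|\theta|\le1/8$. Since $\delta^7\ge T^{-1/2}$ and $u_*\ge2$, the condition on $\theta$ holds whenever $|u_1-u_*|\le1/(4\sqrt T)$. The numbers $a_t$ and $\kappa_t$ do not depend on $e$ or $u$, so the inputs have the required form. ∎

## References

[1] Z. Allen-Zhu, Y. Li and Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS, 2019.

[2] E. Arda, S. Cayci and A. Eryilmaz. Finite-time analysis of gradient descent for shallow Transformers. arXiv:2601.16514.

[3] Y. Bengio, P. Simard and P. Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Trans. Neural Networks*, 1994.

[4] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

[5] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 1973.

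[6] S. Cayci and A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

[7] A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423.

[8] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[9] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. arXiv:1811.05115. Reviews the bounds of Gusfield [8] and Carstensen.

[10] M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.

[11] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[12] P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

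[13] O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.*, 1928.

[14] J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. *IEEE Trans. Automat. Control*, 2009.

[15] B. Logan and L. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.*, 1975.

[16] J. Mikhaeil, Z. Monfared and D. Durstewitz. On the difficulty of learning chaotic dynamics with RNNs. arXiv:2110.07238.

[17] A. Rahimi and B. Recht. Uniform approximation of functions with random bases. Allerton, 2008.

[18] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.

[19] M. Telgarsky. Benefits of depth in neural networks. arXiv:1602.04485.

[20] Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 1987.
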